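# The uniform CLT for martingale difference arrays under a sharp sequential shattering condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform central limit theorem for conditionally centered sums of $w_{nj}f(X_{nj})$, where the weights and observations are adapted and $f$ ranges over a countable class. We assume that the envelope satisfies the usual second moment and Lindeberg conditions, that the conditional variances of increments are dominated by a pseudometric satisfying the Fernique–Talagrand condition, and that the marginals have Gaussian limits. We prove that the uniform CLT then holds if $\int_0^1tv(t)\,dt<\infty$, where $v$ is the sequential fat-shattering dimension. This condition is strictly weaker than $\int_0^1\sqrt{v(t)}\,dt<\infty$, and no weaker bound on the size of $v$ suffices. The main tool is a maximal inequality for arbitrary square integrable martingale difference arrays. We also show that the theorem of Bae, Jun and Levental [5], which uses ordinary uniform entropy, is false as stated. We end with an application to classes that vary with $n$.

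## 1. Introduction

This paper asks how large a class of functions may be if the martingale central limit theorem is to hold uniformly over it.

For independent observations there are two classical kinds of sufficient conditions. One uses bracketing; see Ossiander [16] and Andersen *et al.* [3]. The other is the uniform entropy integral of Koltchinskii and Pollard; see [24], and Ziegler [25] for triangular arrays. Rudelson and Vershynin [19] showed that the entropy in this integral can be replaced by the fat-shattering dimension. Criteria that take the regularity of the Gaussian limit as given go back to Giné and Zinn [10], Talagrand [21] and, for VC graph classes, Alexander [1].

For martingales, uniform CLTs were obtained by Levental [11] and, under a general bracketing condition, by Nishiyama [14]. Van der Vaart and van Zanten [23] treated continuous martingales by majorizing measures. The preprint [15] announces theorems in which entropy integrals are replaced by Sudakov's condition $\epsilon^2\ln N(\epsilon)\to0$. We do not use it, since that condition does not even guarantee a bounded Gaussian limit.

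A uniform entropy version was stated by Bae and Choi [4] and by Bae, Jun and Levental [5]. Theorem 2 of [5] asserts the uniform CLT under uniformly integrable entropy, a Lipschitz condition on conditional variances, and the usual finite dimensional and Lindeberg hypotheses. We show in Section 4 that this fails for a Markov chain and a countable VC-type class.

The obstacle is familiar from online learning. Rakhlin, Sridharan and Tewari [18] showed that uniform martingale laws of large numbers are governed by the *sequential* fat-shattering dimension $v(t)$. The best general bound in these terms known to us is due to Block, Dagan and Rakhlin [7]. For bounded classes, they bound the expected supremum of the normalized sums by a multiple of $\int_0^1\sqrt{v(t)}\,dt$. See [17] for variance-dependent bounds.

The bound of [7] needs no hypothesis on variances. We show that under the variance hypothesis of [5], and indeed under a weaker one, its integral need not converge. The exact growth condition is $\int_0^1tv(t)\,dt<\infty$. The gain comes from chaining with the conditional variances alone, and using $v$ only to count large jumps.

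Let $\mathcal E_{n0}\subseteq\dots\subseteq\mathcal E_{nj(n)}$ be sub-σ-fields on $(\Omega,\mathcal E,P)$, with conditional expectations $E_{n,j}$. Throughout, $\mathcal F$ is **countable**, and $\{V_{nj}(f):j\le j(n)\}$ is a square integrable martingale difference sequence for each $f\in\mathcal F$ and each $n$.

In our main case, $\mathcal F$ consists of measurable functions on $(\mathbf X,\mathcal X)$ with a finite measurable envelope $F$, and
$$V_{nj}(f)=w_{nj}f(X_{nj})-E_{n,j-1}[w_{nj}f(X_{nj})].\tag{1}$$
Here $Y_{nj}=(w_{nj},X_{nj})\in\mathbb R\times\mathbf X$ is $\mathcal E_{nj}$-measurable and has a regular conditional law given $\mathcal E_{n,j-1}$. We assume that $W_{nj}:=|w_{nj}|F(X_{nj})$ is integrable. The array (1) is *row-wise independent* if each $Y_{nj}$ is independent of $\mathcal E_{n,j-1}$.

Consider a complete binary tree whose internal nodes carry labels $(x,y)\in\mathbf X\times\mathbb R$. It is *$t$-shattered* by a class if a member $g$ of the class can be attached to each leaf so that the following holds at every node above that leaf: $g(x)\ge y+t$ if the leaf lies to the right, and $g(x)\le y-t$ if it lies to the left.

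Let $v(t)$ be the supremum of the depths of trees $t$-shattered by $\{f/F:f\in\mathcal F\}$, where $0/0=0$. Allowing only labels that depend on the depth alone gives the ordinary fat-shattering dimension $v_0(t)\le v(t)$. Both vanish for $t>1$.

A nonrandom sequence of nonempty sets $T_l\subseteq\mathcal F$, $l\ge0$, is *admissible* if $|T_l|\le2^{2^l}$. For a pseudometric $d$ put
$$G_k(d):=\sup_{f\in\mathcal F}\sum_{l\ge k}2^{l/2}d(f,T_l).$$
We say that $d$ satisfies the *Fernique–Talagrand condition* if $G_k(d)\to0$ for some admissible sequence.

This condition holds if the covering numbers satisfy $\int_0^\infty\sqrt{\ln N(\epsilon,\mathcal F,d)}\,d\epsilon<\infty$, and hence for the $L_2(\mu)$ pseudometric used in [5]. For the $L_2$ pseudometric of a centered Gaussian process, it is equivalent to the existence of a version with bounded, uniformly continuous paths [20, 22].

Our goal is a maximal inequality that separates the roles of $G_k$ and $v$, and the uniform CLT that follows from it. We write $\preceq$ for inequality up to an absolute constant.

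## 2. The main results

Put
$$S_n(f):=\sum_jV_{nj}(f),\qquad \sigma_n^2(f,g):=\sum_jE_{n,j-1}[V_{nj}(f)-V_{nj}(g)]^2 .$$
Let $A_n(u;f,g)$ be the number of $j$ with $|V_{nj}(f)-V_{nj}(g)|>u$. For a fixed pair, Chebyshev's inequality bounds the compensator of this count by $\sigma_n^2(f,g)/u^2$. We measure the failure of such a bound to hold for all pairs at once by
$$\Xi_n(u):=\sup_{f,g}\Big[A_n(u;f,g)-400\frac{\sigma_n^2(f,g)}{u^2}\Big]\ge0,\qquad R_n:=\int_0^\infty E\,\Xi_n(u)\,du.$$

For the array (1), put $\nu_n(\lambda):=\sum_jP(W_{nj}>\lambda)$. Finally let
$$\Lambda_1(a,b):=a\ln(1+b/a),\qquad\Lambda_2(a,b):=\Lambda_1(a,b)+\tfrac a2\ln^2(1+b/a),$$
with the values $0$ at $a=0$ and $b$ at $a=\infty$. Both functions are concave, homogeneous of degree one, and nondecreasing in each variable.

Our first result is the maximal inequality.

**Theorem 1.** (i) *For every array, every admissible sequence, every integer $k\ge0$ and all $\eta,\Gamma>0$,*
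$$E\Big[1\{G_k(\sigma_n)\le\Gamma\}\sup_{\sigma_n(f,g)\le\eta}|S_n(f)-S_n(g)|\Big]\preceq\Gamma+2^{k/2}\eta+R_n .$$

(ii) *For an array of the form* (1),
$$R_n\preceq\int_0^\infty\!\!\int_0^1\Lambda_1(v(t),\nu_n(\lambda))\,dt\,d\lambda .$$
*If the array is row-wise independent, the same bound holds with the integrand $\Lambda_2(v_0(t),\nu_n(\lambda))$.*

Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$ with the supremum norm, and let $U_B(\mathcal F,d)$ be its subspace of uniformly $d$-continuous functions.

**Definition 1.** We write $S_n\Rightarrow Z$ if $Z$ has a tight Borel version in $B(\mathcal F)$ and $E^*h(S_n)\to Eh(Z)$ for all bounded continuous $h$. Here $E^*$ is outer expectation.

For a nonincreasing $\varphi\ge0$ on $(0,\infty)$, let $[\varphi]_p$ be the norm of $s\sqrt{\varphi(s)}$ in $L_p(ds/s)$. Thus $[v]_1=\int\sqrt{v(t)}\,dt$ and $[v]_2^2=\int tv(t)\,dt$. We can now state the uniform CLT.

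**Theorem 2.** *Consider an array of the form* (1). *Suppose that, for a constant $L$ and a pseudometric $d$ satisfying the Fernique–Talagrand condition,*
$$P\{\sigma_n(f,g)\le L\,d(f,g)\text{ for all }f,g\in\mathcal F\}\to1.\tag{2}$$
*Suppose that the finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$, and that one of the following holds.*

(a) *We have $\int_0^1tv(t)\,dt<\infty$, and for every $\epsilon>0$,*
$$\sum_jE_{n,j-1}W_{nj}^2=O_P(1),\qquad\sum_jE_{n,j-1}[W_{nj}^21\{W_{nj}>\epsilon\}]\to^P0.\tag{3}$$

(b) *For some $p,q\in[1,\infty]$ with $1/p+1/q=1$, we have $[v]_q<\infty$, $\sup_n[\nu_n]_p<\infty$, and $\nu_n(\lambda)\to0$ for every $\lambda>0$. If $q=\infty$, also $t^2v(t)\to0$ as $t\downarrow0$.*

*Then $S_n\Rightarrow Z$, and $Z$ has a version with paths in $U_B(\mathcal F,d)$. For row-wise independent arrays, $v$ may be replaced by $v_0$.*

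*Proof.* We first show that (b) implies $R_n\to0$. With $|\cdot|$ denoting length, put
$$x_k:=2^{k/2}|\{t:v(t)\ge2^k\}|\quad(k\ge0),\qquad y_l:=2^{l/2}|\{\lambda:\nu_n(\lambda)\ge2^l\}|\quad(l\in\mathbb Z).$$
For $q<\infty$,
$$\sum_kx_k^q=\int_0^1 qt^{q-1}\sum_k2^{kq/2}1\{v(t)\ge2^k\}\,dt\le C_q[v]_q^q .\tag{4}$$
For $q=\infty$, the hypothesis $t^2v(t)\to0$ gives $x_k\to0$. In both cases $\|(x_k)_{k\ge m}\|_q\to0$ as $m\to\infty$. Likewise $\|y\|_p\le C_p[\nu_n]_p$. Each $y_l$ tends to zero as $n\to\infty$, because $\nu_n$ is nonincreasing and tends to zero pointwise.

We have $\Lambda_1(a,b)\le\Lambda_2(a,b)\preceq\min(b,a^{3/4}b^{1/4})$ and $x_k\le2^{k/2}$. Theorem 1(ii) and the inequalities of Hölder and Young therefore give
$$R_n\preceq\sum_{k,l}2^{-|k-l|/4}x_ky_l\preceq\sum_{k<m}2^{k/2}\sum_l2^{-|k-l|/4}y_l+\|(x_k)_{k\ge m}\|_q\|y\|_p .\tag{5}$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $R_n\to0$.

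By (2) and Theorem 1(i), for every $\gamma>0$,
$$\limsup_nP\Big\{\sup_{d(f,g)\le\eta}|S_n(f)-S_n(g)|>\gamma\Big\}\preceq\frac L\gamma\big(G_k(d)+2^{k/2}\eta\big).$$
Letting $\eta\downarrow0$ and then $k\to\infty$ proves asymptotic equicontinuity.

Under (a), multiply $w_{nj}$ by the predictable factor $1\{\sum_{i\le j}E_{n,i-1}W_{ni}^2\le K\}$. This preserves (2), and it preserves row-wise independence when that is present. It changes $S_n$ only on an event whose probability has arbitrarily small upper limit when $K$ is large. The new array satisfies $2[\nu_n]_2^2\le K$, and $\nu_n(\lambda)\to0$ by (3) and bounded convergence. Thus the preceding argument applies with $p=q=2$, and the original array is asymptotically equicontinuous.

Finally, $(\mathcal F,d)$ is totally bounded because $\sup_fd(f,T_k)\le2^{-k/2}G_k(d)$. Total boundedness, asymptotic equicontinuity and finite dimensional convergence imply the conclusion [24, Section 1.5]. The proof with $v_0$ is identical. $\square$

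Taking $w_{nj}=n^{-1/2}$ and $F=1$ gives $[\nu_n]_1=1$. Case (b) with $q=\infty$ then yields a result for a single sequence.

**Corollary 1.** *Let $V_{nj}(f)=n^{-1/2}(f(X_j)-E_{j-1}f(X_j))$, $j\le n$, be of the form* (1) *with $F=1$. Assume* (2) *and finite dimensional convergence as in Theorem 2. If $v(t)=o(t^{-2})$, then $S_n\Rightarrow Z$.*

The next theorem shows that neither the sequential nature of $v$ nor its growth condition can be relaxed.

**Theorem 3.** (i) *There are a countable uniformly bounded class with uniformly integrable entropy and a Markov chain $(X_j)$ with the following property. The array* (1) *with $w_{nj}=n^{-1/2}$, $j\le n$, satisfies every hypothesis of Theorem 2 of* [5], *but $\sup_fS_n(f)\to^P\infty$.*

(ii) *Let $b:(0,1]\to\{0,1,\dots\}$ be nonincreasing, with $\int_0^1tb(t)\,dt=\infty$. There are a class with $F=1$ and $v\le b$, and an array* (1) *satisfying all the other hypotheses of Theorem 2(a), for which the uniform CLT fails. If instead $\limsup_{t\downarrow0}t^2b(t)>0$, there is such an example with $w_{nj}=j(n)^{-1/2}$.*

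Part (ii) concerns conditions on the size of $v$. We do not claim that our condition is necessary for each individual array.

**Remark 1.** (1) If $\int\sqrt v<\infty$, then $t\sqrt{v(t)}$ is bounded, so $\int tv<\infty$. The converse fails, as the following class shows.

On $[-1,1]^{\mathbb N}$ take $F=1$, the zero function, and the functions $x\mapsto c_ix_i$, $i\ge16$, where $c_i=(\sqrt{\ln i}\,\ln\ln i)^{-1}$. With $m(t)=\#\{i:c_i\ge t\}$, for small $t$ we have
$$\lfloor\log_2m(t)\rfloor\le v_0(t)\le v(t)\le\log_2(m(t)+1).$$
Both dimensions are thus of order $(t\ln(1/t))^{-2}$. Hence $\int tv<\infty$, while $\int\sqrt{v_0}=\infty$. The supremum distance satisfies the Fernique–Talagrand condition because $c_i\sqrt{\ln i}\to0$.

(2) Let $H(\epsilon)=\sup_\gamma\ln N(\epsilon\gamma(F^2)^{1/2},\mathcal F,L_2(\gamma))$ be the uniform entropy of [5]. Then $v_0(t)\le8H(t/2)$. Indeed, on $m$ shattered points there are at least $e^{m/8}$ sign patterns at mutual Hamming distance at least $m/4$, and one may take $\gamma=\sum_iF(x_i)^{-2}\delta_{x_i}$. For independent rows, Theorem 2(a) therefore needs only $\int_0^1\epsilon H(\epsilon)\,d\epsilon<\infty$.

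## 3. Proof of the maximal inequality

We fix $n$ and drop it from the notation. The proof uses exponential supermartingales of the kind introduced by Freedman [9], two combinatorial lemmas, and a chain with truncated links.

**Lemma 1.** *Let $D_j$ be martingale differences with $|D_j|\le1$, and let $I_j,J_j$ be adapted and $\{0,1\}$-valued.*

(a) $E\exp\sum_j(D_j-E_{j-1}D_j^2)\le1$.

(b) $E\exp\sum_j(I_j-2E_{j-1}I_j)\le1$.

(c) *If $E_{j-1}I_j=E_{j-1}J_j$ for all $j$, then $E\exp\big(\frac13\sum_j(I_j-2J_j)\big)\le1$.*

(d) *Let $(U_s)$ be a countable, uniformly bounded family with $Ee^{U_s}\le1$. For any random index $\hat s$, we have $EU_{\hat s}\le\operatorname{Ent}(\hat s)$, the Shannon entropy of $\hat s$.*

*Proof.* In (a)–(c), each factor has conditional mean at most one. For (a), use $e^x\le1+x+x^2$ on $[-1,1]$. For (b), use $1+(e-1)p\le e^{2p}$. For (c), the values $(1,0)$ and $(0,1)$ of $(I_j,J_j)$ are conditionally equally likely, and $e^{1/3}+e^{-2/3}<2$.

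For (d), let $p$ be the law of $\hat s$. By Jensen's inequality,
$$E[U_{\hat s}+\ln p(\hat s)]\le\ln\sum_sp(s)Ee^{U_s}\le0.\qquad\square$$

The next lemma is a real-valued form of Littlestone's algorithm [12]; compare [18]. Write $\dim\mathcal G$ for the largest depth of a tree $t$-shattered by $\mathcal G$, with $\dim\emptyset=-1$.

**Lemma 2.** *Let $\mathcal G$ be a finite nonempty class of measurable functions, and let $t>0$. There is a measurable function $p_{\mathcal G,t}$ such that, for every $x$, both classes*
$$\mathcal G^\pm(x):=\{g\in\mathcal G:\pm(g(x)-p_{\mathcal G,t}(x))>t\}$$
*have smaller dimension than $\mathcal G$.*

*Proof.* Among the values $g(x)$, $g\in\mathcal G$, let $y$ be the largest for which $\dim\{g\in\mathcal G:g(x)\ge y\}=\dim\mathcal G$. Put $p_{\mathcal G,t}(x)=y-t$. This is measurable because $\mathcal G$ is finite.

The assertion for $\mathcal G^+(x)$ follows from the maximality of $y$. Suppose that $\mathcal G^-(x)$ had full dimension. We could then join a tree for it and a tree for $\{g:g(x)\ge y\}$ under the root $(x,y-t)$. This would give a shattered tree of depth $\dim\mathcal G+1$, which is impossible. $\square$

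The following lemma is needed only for independent rows. Its proof iterates the halving argument of Alon, Hanneke, Holzman and Moran [2]. Related estimates are in [19].

**Lemma 3.** *Let $F=1$. On any $m$ points, $\mathcal F$ has a cover of radius $t$ in the maximum norm whose logarithmic cardinality is*
$$\preceq\sum_{r\ge0}\Lambda_2\big(v_0((3/2)^rt/2),m\big).$$

*Proof.* One ball of radius at least one covers the class. It thus suffices to cover the functions within distance $3\rho$ of a center $c$ by $\exp(C\Lambda_2(a,m))$ balls of radius $2\rho$, where $a=v_0(\rho)$.

Give such a function $f$ the sign $+$ where $f-c\ge\rho$, the sign $-$ where $f-c\le-\rho$, and no sign elsewhere. If a full sign vector $\varepsilon$ extends these signs, then $f$ is within $2\rho$ of $c+\rho\varepsilon$. The case $a\ge m$ is therefore immediate, so let $a<m$.

For a subfamily $\mathcal G$, let $s(\mathcal G)$ count the sets of points on which $\mathcal G$ realizes every sign pattern. Then $s(\mathcal G)\le\sum_{i\le a}\binom mi$. Let $\mathcal G_\pm$ be the members with sign $\pm$ at a point $x$. We claim that
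$$s(\mathcal G_+)+s(\mathcal G_-)\le s(\mathcal G).$$
Indeed, every set counted on the left omits $x$ and is counted on the right. If it is counted twice, its union with $\{x\}$ is also counted on the right.

Given $f$, visit the points in order, starting with the whole family. At each point choose the sign for which $s(\mathcal G_\pm)$ is larger, breaking ties by a fixed rule. If $f$ has the opposite sign, reverse the choice and restrict $\mathcal G$ accordingly.

Each reversal at least halves $s(\mathcal G)$ and retains $f$, so there are at most $\log_2\sum_{i\le a}\binom mi$ reversals. The resulting vector extends the signs of $f$ and is determined by the positions of the reversals. For $a=0$ only one vector arises. For $1\le a<m$, the inequality $\sum_{i\le h}\binom mi\le(em/h)^h$, valid for $1\le h\le m$, bounds the logarithm of their number by $2a\ln^2(em/a)\preceq\Lambda_2(a,m)$. $\square$

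We now turn to the chain. Let $z^{(b)}=\max(-b,\min(z,b))$. Truncating links, and estimating what is left without cancellation, follows the independent theory in [3, 13, 16, 22].

Fix $k$ and $\Gamma$. A *$\Gamma$-chain for $f$* is a sequence $p_l\in T_l$, $l\ge k$, that is eventually equal to $f$ and satisfies $\sum_{l\ge k}2^{l/2}\sigma(f,p_l)\le\Gamma$. This property depends on $\omega$.

**Proposition 1.** *Let $\mathcal F$ be finite. There is a random variable $\zeta\ge0$ with $E\zeta\le1$ such that, almost surely, for every $f$ and every $\Gamma$-chain for $f$,*
$$|S(f)-S(p_k)|\preceq(1+\zeta)\Gamma+\int_0^\infty\Xi(u)\,du .$$

*Proof.* We compute $E_{j-1}$ from a regular conditional law of the vector $V_j\in\mathbb R^{\mathcal F}$, holding all indices and truncation levels fixed.

A *link* of level $l>k$ is a triple $(g,h,b)$ with $g\in T_l$, $h\in T_{l-1}$ and $b=m4^{-l}\Gamma$ for an integer $1\le m\le2^{l+1}$. There are at most $\exp(2\cdot2^l)$ links of level $l$. Put
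$$M(g,h,b):=\sum_j\Big[(V_j(g)-V_j(h))^{(b)}-E_{j-1}(V_j(g)-V_j(h))^{(b)}\Big].$$
By Lemma 1(a) and (b), each of the three variables
$$\exp\Big(\pm\frac{M(g,h,b)}{2b}-\frac{\sigma^2(g,h)}{4b^2}\Big),\qquad\exp\Big(A(b;g,h)-\frac{2\sigma^2(g,h)}{b^2}\Big)$$
has mean at most one.

Let $\zeta$ be the sum of these variables over all links, with weight $\exp(-3\cdot2^l)$ at level $l$. Then $E\zeta\le3\sum_{l\ge1}e^{-2^l}<1$, and every exponent at level $l$ is at most $3\cdot2^l+\zeta$. Consequently, whenever $\sigma(g,h)\le2^{l/2}b$,
$$|M(g,h,b)|\le2(5+\zeta)2^lb,\qquad A(b;g,h)\le(5+\zeta)2^l.\tag{6}$$

Now fix $\omega$, $f$ and a $\Gamma$-chain, and put $\delta_l=\sigma(f,p_l)$. For $l>k$, let $b_l$ be the least positive multiple of $4^{-l}\Gamma$ that is at least $2^{-l/2}(\delta_l+\delta_{l-1})$. The latter number is at most $\sqrt2\,2^{-l}\Gamma$. Hence $(p_l,p_{l-1},b_l)$ is a link, and (6) applies to it.

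Set $\beta_m=\sum_{l>m}b_l$ for $m\ge k$, and $\beta_{k-1}=\infty$. From the definition of $b_l$ and the inequality $\beta_m\ge2^{-(m+1)/2}\delta_m$, we obtain
$$\sum_{l>k}2^lb_l\le4\Gamma,\qquad\sum_{m\ge k}\frac{\delta_m^2}{\beta_m}\le\sqrt2\,\Gamma .\tag{7}$$

For $z\in\mathbb R^{\mathcal F}$, write $\Delta_lz=z(p_l)-z(p_{l-1})$ and
$$r(z):=z(f)-z(p_k)-\sum_{l>k}(\Delta_lz)^{(b_l)}.$$
Since $E_{j-1}V_j=0$,
$$S(f)-S(p_k)=\sum_{l>k}M(p_l,p_{l-1},b_l)+\sum_j[r(V_j)-E_{j-1}r(V_j)].\tag{8}$$
By (6) and (7), the first sum is at most $8(5+\zeta)\Gamma$ in absolute value.

**Claim 1.** For every $z$,
$$\frac{|r(z)|}2\le\sum_{m>k}b_m\sum_{k<l\le m}1\{|\Delta_lz|>b_l\}+\sum_{m\ge k}\int_{\beta_m}^{\beta_{m-1}}1\{|z(f)-z(p_m)|>u\}\,du .$$

Let $\beta_m\le u<\beta_{m-1}$. Suppose that $|\Delta_lz|\le b_l$ for $k<l\le m$, and that $|z(f)-z(p_m)|\le u$. The links up to level $m$ then telescope, and
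$$|r(z)|=\Big|z(f)-z(p_m)-\sum_{l>m}(\Delta_lz)^{(b_l)}\Big|\le u+\beta_m\le2u.$$
Integrating $1\{|r(z)|>2u\}$ over $u>0$ proves the claim.

Take $z=V_j$ and sum over $j$. By (6), (7) and the definition of $\Xi$,
$$\tfrac12\sum_j|r(V_j)|\le8(5+\zeta)\Gamma+400\sqrt2\,\Gamma+\int_0^\infty\Xi(u)\,du .$$
Alternatively, integrate Claim 1 against the conditional law of $V_j$ and then sum. Chebyshev's inequality and (7) give
$$\tfrac12\sum_jE_{j-1}|r(V_j)|\le8\Gamma+\sqrt2\,\Gamma.$$
Substituting these bounds in (8) completes the proof. $\square$

It remains to count the large jumps. The proof uses tangent samples [8, 18], and the device of Ben-David, Pál and Shalev-Shwartz [6] that describes a function by the mistakes a predictor makes on it. We treat each dyadic range of the weights separately.

**Proposition 2.** *Consider an array* (1). *For $u>0$ and $i\in\mathbb Z$, put $t_i=2^{-i-5}u$ and $\nu_i=\nu(2^i)$. Then*
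$$E\,\Xi(u)\preceq\sum_i\Lambda_1(v(t_i),\nu_i).\tag{9}$$
*If the array is row-wise independent, then*
$$E\,\Xi(u)\preceq\sum_i\sum_{r\ge0}\Lambda_2\big(v_0((3/2)^rt_i/2),\nu_i\big).\tag{10}$$

*Proof.* By monotone convergence we may take $\mathcal F$ finite. Replacing $f$ by $f/F$ and $w_j$ by $w_jF(X_j)$, we may take $F=1$.

Let $P_j$ be the conditional law of $Y_j$ given $\mathcal E_{j-1}$. Adjoin variables $Y_j',Y_j''$ which, given $\mathcal E$, are all independent, with $Y_j'$ and $Y_j''$ having law $P_j$. Let $\mathcal H_j$ be generated by $\mathcal E_j$ and the new variables up to time $j$. The conditional law given $\mathcal E$ of the new variables before time $j$ is $\mathcal E_{j-1}$-measurable. Hence, given $\mathcal H_{j-1}$, the variables $Y_j,Y_j',Y_j''$ are independent with common law $P_j$.

For a pair $f,g$, let $D_j=V_j(f)-V_j(g)$. Define $D_j',D_j''$ by substituting $Y_j',Y_j''$ for $Y_j$ while keeping the same centering term. Put
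$$B_j:=1\{\max(|D_j'|,|D_j''|)>u/8\}.$$
Chebyshev's inequality gives $E(\sum_jB_j\mid\mathcal E)\le128\sigma^2(f,g)/u^2$. Therefore
$$E\,\Xi(u)\le EU,\qquad U:=\max_{f,g}\sum_j\big(1\{|D_j|>u\}-3B_j\big).$$

For a function $\psi$ on $\mathbb R\times\mathbf X$, put
$$I_j(\psi):=1\{|\psi(Y_j)-\psi(Y_j')|>u/2\},\qquad J_j(\psi):=1\{|\psi(Y_j'')-\psi(Y_j')|>u/2\}.$$

**Claim 2.** If $|\psi(w,x)-w(f-g)(x)|\le u/8$ at each of $Y_j,Y_j',Y_j''$, then
$$1\{|D_j|>u\}-3B_j\le I_j(\psi)-2J_j(\psi).$$
For arbitrary $\psi$, the inequality holds with $3$ added to the right side.

The right side is always at least $-2$. This proves the last assertion and settles the case $B_j=1$. If $B_j=0$, then $|\psi(Y_j'')-\psi(Y_j')|\le u/2$, so $J_j=0$. If in addition $|D_j|>u$, then $|\psi(Y_j)-\psi(Y_j')|>5u/8$, so $I_j=1$. The claim follows.

List the points in the order $Y_1,Y_1',Y_1'',Y_2,\dots$. Say that $(w,x)$ has *type $i$* if $2^i<|w|\le2^{i+1}$, in which case $|w|t_i\le u/16$. The number $m_i$ of entries of type $i$ satisfies $Em_i\le3\nu_i$.

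*Proof of* (9). Write $a_i=v(t_i)$. Call type $i$ *sparse* if $\nu_i\le a_i$, and *dense* otherwise. Only finitely many dense types have $a_i\ge1$, because $a_i=0$ when $t_i>1$ and $\nu_i\to0$ as $i\to\infty$.

A *script* specifies, for each dense type $i$, at most $a_i$ instructions $(r,\pm)$ with increasing positive integers $r$. It is executed along the list as follows. Each dense type starts with the class $\mathcal G_i=\mathcal F$. At the $r$th entry $(w,x)$ of type $i$, an instruction $(r,\pm)$ replaces $\mathcal G_i$ by the class $\mathcal G_i^\pm(x)$ of Lemma 2, taken with $t=t_i$, provided that class is nonempty.

Using the classes reached after $j-1$ triples, define $\varphi_j(w,x)=w\,p_{\mathcal G_i,t_i}(x)$ on each dense type $i$, and $\varphi_j=0$ elsewhere. For a fixed script, $\varphi_j$ is determined by $\mathcal H_{j-1}$. For a fixed pair $s$ of scripts, let $\psi_j^s$ be the difference of their functions $\varphi_j$. Lemma 1(c) gives
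$$Ee^{U_s}\le1,\qquad U_s:=\tfrac13\sum_j[I_j(\psi_j^s)-2J_j(\psi_j^s)].$$

Each $f$ determines a random script. Whenever an entry of dense type $i$ has $f\in\mathcal G_i^\pm(x)$ for the current class, issue the corresponding instruction. The function $f$ stays in $\mathcal G_i$, and by Lemma 2 at most $a_i$ instructions of type $i$ are issued. If the $j$th triple contains no sparse entry and causes no instruction, then $|\varphi_j(w,x)-wf(x)|\le u/16$ at its three points.

Let $\hat s$ be the pair of scripts of the first pair $(f,g)$ that attains $U$. Claim 2 and Lemma 1(d) yield
$$EU\le3\operatorname{Ent}(\hat s)+9\sum_{i\text{ sparse}}\nu_i+6\sum_{i\text{ dense}}a_i .\tag{11}$$

Encode the type $i$ part of a script by $a_i$ signs and $a_i$ gaps between successive positions, padding with zero gaps. The gaps sum to at most $m_i$. A nonnegative integer variable of mean $h$ has entropy at most that of the geometric law with this mean, hence at most $1+\ln(1+h)$. By subadditivity of entropy and concavity of the logarithm,
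$$\operatorname{Ent}(\hat s)\le2\sum_{i\text{ dense},\ a_i\ge1}a_i\big[1+\ln2+\ln(1+3\nu_i/a_i)\big].$$
Since $\min(a,b)\le\Lambda_1(a,b)/\ln2$, inequality (11) proves (9).

*Proof of* (10). Here $P_j$ may be taken nonrandom. Then $U$ is a function of the list, and the law of the list is unchanged when $Y_j$ and $Y_j''$ are exchanged for any set of indices $j$.

Fix the list. Apply Lemma 3 with radius $t_i$ to the points of each type $i$, and multiply by $w$. Combining the types gives a family $\Phi$ of functions on the listed points that approximates every $wf(x)$ within $u/16$, with
$$\ln|\Phi|\preceq\sum_i\sum_{r\ge0}\Lambda_2\big(v_0((3/2)^rt_i/2),m_i\big).\tag{12}$$

The same family serves for every exchanged list. By Claim 2, on each such list,
$$U\le\max_{\psi\in\Phi-\Phi}\sum_j[I_j(\psi)-2J_j(\psi)].$$
Make the exchanges by independent fair coins. An exchange swaps $I_j$ and $J_j$, so Lemma 1(c) and (d) bound the average of $U$ by $6\ln|\Phi|$, and hence by a multiple of the right side of (12). Taking expectations over the list and using Jensen's inequality proves (10). $\square$

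Theorem 1 now follows from the two propositions.

*Proof of Theorem 1.* (i) Fix a finite $\mathcal G\subseteq\mathcal F$, and replace $T_l$ by $\mathcal G$ for all sufficiently large $l$. Only finitely many functions are now involved, and no distance $\sigma(f,T_l)$ with $f\in\mathcal G$ has increased. Let $\pi_lf$ be a point of $T_l$ nearest to $f$, and put $\Gamma'=2\Gamma+2^{k/2}\eta$.

Suppose that $G_k(\sigma)\le\Gamma$ for the original sequence, and that $f,g\in\mathcal G$ satisfy $\sigma(f,g)\le\eta$. Then $(\pi_lg)_{l\ge k}$ is a $\Gamma'$-chain for $g$, and $(\pi_kg,\pi_{k+1}f,\pi_{k+2}f,\dots)$ is a $\Gamma'$-chain for $f$. The two chains start at the same point, so Proposition 1 gives
$$|S(f)-S(g)|\preceq(1+\zeta)\Gamma'+\int_0^\infty\Xi(u)\,du .$$
Take the supremum and the expectation, and let $\mathcal G$ increase to $\mathcal F$.

(ii) Integrate (9) over $u$. By monotonicity of $\nu$,
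$$R\preceq\sum_i2^i\int_0^1\Lambda_1(v(t),\nu(2^i))\,dt\le2\int_0^\infty\!\!\int_0^1\Lambda_1(v(t),\nu(\lambda))\,dt\,d\lambda .$$
The same computation applies to (10), with the additional factor $2\sum_r(2/3)^r$. $\square$

**Remark 2.** Theorem 1(i) also contains the bracketing method of [14, 16]. Write $o_j(Q)=\sup_{f,g\in Q}|V_j(f)-V_j(g)|$. Suppose that for each $l$ the class is partitioned into at most $2^{2^l}$ cells $Q$ with $\sum_jE_{j-1}o_j(Q)^2\le\epsilon_l^2$. Here the $\epsilon_l>0$ do not depend on $n$, and $\sum2^{l/2}\epsilon_l<\infty$.

Taking one representative from each cell gives $G_k(\sigma)\le\sum_{l\ge k}2^{l/2}\epsilon_l$. A jump counted by $A(u;f,g)$ forces an oscillation above $u/3$ in one of two cells, or a difference above $u/3$ between their representatives. Lemma 1(b) therefore gives $E\,\Xi(u)\preceq2^l+\epsilon_l^2/u^2$.

Use this estimate on $[u_l,u_{l-1})$, where $u_l=\sum_{m\ge l}2^{-m/2}\epsilon_m$. We obtain
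$$R\preceq\sum_{l\ge k}2^{l/2}\epsilon_l+\sum_jE\big[o_j(\mathcal F)1\{o_j(\mathcal F)>u_k\}\big].$$
Thus $R_n\to0$ under the unconditional Lindeberg condition for $\sup_f|V_{nj}(f)|$.

## 4. Sharpness of the shattering condition

This section contains the two constructions announced in Theorem 3.

*Proof of Theorem 3(i).* Let $\mathbf X$ consist of the triples $(z,i,e)$, where $z$ is a nonempty finite binary word, $i\in\{0,1,2,3\}$ and $e=\pm1$. For a binary sequence $\theta$ with finitely many ones, put $\theta^0=\theta$, and $\theta^i=(\theta_i,\theta_{i+3},\theta_{i+6},\dots)$ for $i=1,2,3$. Define
$$f_\theta(z,i,e):=e+1\{z\text{ is an initial segment of }\theta^i\},\qquad F:=2.$$

The indicators shatter no two points with the same $i$. If the two words are comparable, the longer cannot be selected without the shorter. Otherwise they cannot both be selected. The indicators thus have VC dimension at most four, and the class has uniformly integrable entropy [24, Theorem 2.6.4].

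Let $\mu$ give mass $2^{-3s/2}$ to each point $(z,i,1)$ with $i\ge1$ and $z$ of length $s$. This is a finite measure. Let $d$ be the $L_2(\mu)$ distance. If $\theta$ and $\theta'$ first differ at place $r$, then one of their three subsequences differs at place $\lceil r/3\rceil$. Hence
$$d^2(f_\theta,f_{\theta'})\ge2^{-r/2-1}.$$

Take independent fair bits $U_m$ and fair signs $e_j$. Consider the Markov chain $X_j=(U_1\cdots U_{2^j},0,e_j)$ with its natural filtration. Given the past, the word in $X_j$ matches a fixed $\theta$ with probability at most $2^{-2^{j-1}}$. Also $f_\theta(X_j)=f_{\theta'}(X_j)$ when $2^j<r$. Therefore
$$\sigma_n^2(f_\theta,f_{\theta'})\le\frac2n\sum_{j:\,2^j\ge r}2^{-2^{j-1}}\le\frac4n2^{-r/2}\le\frac8nd^2(f_\theta,f_{\theta'}).$$
This gives condition (4) of [5].

The conditional variances of $V_{nj}(f_\theta)$ sum to $1+O(1/n)$, which gives condition (5) of [5]. Its Lindeberg condition (6) holds because the summands are uniformly $O(n^{-1/2})$. For fixed $\theta$, we have $S_n(f_\theta)-n^{-1/2}\sum_{j\le n}e_j\to0$ in $L_2$. So the marginals converge to those of the process whose coordinates all equal one standard normal variable.

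However, the sequence $\theta=(U_1,\dots,U_{2^n},0,0,\dots)$ matches all $n$ observations. Thus
$$\sup_fS_n(f)\ge n^{-1/2}\sum_{j\le n}e_j+\frac{\sqrt n}2\to^P\infty.\qquad\square$$

The same example contradicts Theorem 1 of [5], with $\mu_n=\mu$, and Corollary 1 of [5].

*Proof of Theorem 3(ii).* In both cases $b$ is unbounded. Put $a_m=\sup\{t:b(t)\ge m\}$, so that $\sum_ma_m^2=2\int_0^1tb(t)\,dt$.

In the first case, choose $j(n)$ so that $s_n:=\sum_{j\le j(n)}a_j^2\ge n$, and put $w_{nj}=a_j/s_n$. In the second case, choose $t_n\downarrow0$ with $\inf_nt_n^2b(t_n)>0$, and put $j(n)=b(t_n)$ and $w_{nj}=j(n)^{-1/2}$. In either case, for some $c>0$,
$$\sum_jw_{nj}^2\le1,\qquad\max_jw_{nj}\to0,\qquad\sum_jw_{nj}a_j\ge c.$$
In particular, (3) holds with $F=1$.

Let $\mathbf X$ consist of the triples $(n,j,m)$ of positive integers with $j\le j(n)$ and $m\le K_n$, where $K_n\ge2$ is chosen below. Let $\mathcal F_n$ consist of the $K_n^{j(n)}$ functions that, for each $j\le j(n)$, equal $a_j$ at one point $(n,j,m_j)$, and vanish elsewhere. Put $\mathcal F=\{0\}\cup\bigcup_n\mathcal F_n$.

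To see that $v\le b$, consider the rightmost path of a $t$-shattered tree of depth $h\ge1$. The points on this path are distinct, because the class takes only two values at each point. All functions are nonnegative, so the function at its leaf is at least $2t$ at these $h$ points. Hence $a_h\ge2t$, and $b(t)\ge h$.

Take the $X_{nj}$ independent, with $X_{nj}$ uniform on $\{(n,j,m):m\le K_n\}$. Put $\rho(0)=0$, and $\rho(f)=K_n^{-1/2}$ for $f\in\mathcal F_n$. Then (2) holds with $L=1$ and $d(f,g)=\rho(f)+\rho(g)$ for $f\ne g$.

Let $l_n$ be the least $l$ with $1+\sum_{m\le n}|\mathcal F_m|\le2^{2^l}$. With the earlier choices fixed, $2^{l_n}=O(\ln K_n)$ as $K_n\to\infty$. We may therefore choose $K_n$ so that $2^{l_n}\le K_n/n$. The sets $T_l=\{0\}\cup\bigcup_{n:\,l_n\le l}\mathcal F_n$ are admissible, and
$$G_k(d)\le3\sup\{n^{-1/2}:l_n>k\}\to0.$$

For each fixed $f$, $S_n(f)=0$ for all large $n$, so the marginals converge to those of $Z=0$. But some $f\in\mathcal F_n$ equals $a_j$ at $X_{nj}$ for every $j$. Hence $\sup_fS_n(f)\ge(1-1/K_n)c\ge c/2$, and the uniform CLT fails. $\square$

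## 5. Classes of functions that vary with $n$

Theorem 1 is a finite sample statement, so the class may depend on the sample size, as in Section 4 of [5].

Let $\Theta$ be countable, and let $\mathcal F_n=\{f_{n,\theta}:\theta\in\Theta\}$ have envelope $F_n$ and sequential dimension $v^{(n)}$. For an adapted sequence $(\xi_j)$ with regular conditional laws, consider the array
$$V_{nj}(\theta)=n^{-1/2}\big(f_{n,\theta}(\xi_j)-E_{j-1}f_{n,\theta}(\xi_j)\big),\qquad W_{nj}=n^{-1/2}F_n(\xi_j),\qquad j\le n,$$
under the integrability conventions of Section 1.

**Theorem 4.** *Suppose that* (3) *holds, that* (2) *holds for a pseudometric on $\Theta$ satisfying the Fernique–Talagrand condition, and that*
$$\lim_{\delta\downarrow0}\limsup_n\int_0^\delta t\,v^{(n)}(t)\,dt=0 .$$
*If the finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$, then $S_n\Rightarrow Z$ in $B(\Theta)$.*

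*Proof.* We follow the proof of Theorem 2(a), with $x_k$ now depending on $n$. For small $\delta$ and all large $n$, the displayed integral is less than one, so $v^{(n)}(\delta)\le2/\delta^2$. If $2^m>2/\delta^2$, the computation (4) gives
$$\sum_{k\ge m}x_k^2\le4\int_0^\delta t\,v^{(n)}(t)\,dt .$$
Thus (5) again yields $R_n\to0$, and the rest of the proof is unchanged. $\square$
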